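# Tying Attention Across Variables Removes an Irreducible Bias in DNN-based Supervised Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Causal Learning (SCL) trains a neural network to map a data table to a causal structure. Zhang et al. (2025) argued that predicting identifiable targets, namely the skeleton and the v-structures, makes such networks consistent, provided that they are universal approximators. We show that this proviso fails for the standard architectures, and that no fixed order of pairwise or higher-order features repairs it.

We characterize exactly which discrete distributions can be told apart by permutation-equivariant networks that attend over observations separately for each $k$-tuple of variables. For every $k$, an arbitrary causal graph on $N$ variables can be hidden from all such networks by adding $o(N)$ observed common causes, with faithfulness preserved. Skeleton accuracy then tends to chance as the sample grows, whatever the width. For graphs of in-degree $q$, the order required lies between $q-1$ and $q+1$.

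We then show that sharing the attention weights among the variables removes the obstruction. One explicit two-layer network of constant width, with random cell masks and two scalars set by the sample size, is consistent for every number of variables. The guarantee covers every faithful discrete distribution, and every faithful continuous or mixed one under a mild regularity condition.

## 1 Introduction

In SCL, a network is trained on simulated pairs of data tables and causal graphs, and is then applied to new tables. Most current models treat the variables symmetrically. They exchange information among variables within each observation, and among observations within each variable. AVICI (Lorch et al., 2022), SiCL (Zhang et al., 2025) and Arrow (Thompson et al., 2026) all have this form. We call their attention over observations *untied*, because each variable computes its own attention weights.

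Zhang et al. (2025) found that predicting directed edges independently causes an error that neither more data nor a larger model removes. Their method SiCL predicts a skeleton matrix and a v-tensor instead, using features of node pairs. Its consistency is derived from the assumption that the network can approximate the required predictor. This leaves open whether the architecture can represent a consistent estimator at all, and if not, which architecture can. We identify two obstacles.

First, the existing architectures cannot. Take the symmetric binary Markov chain $X_1\to X_2\to X_3\to X_4$. As the sample grows, SiCL gives the edge $X_1-X_2$ and the non-edge $X_1-X_3$ the same score, for every choice of its weights. The target here is identifiable, so the error comes from the architecture.

Second, features of larger tuples do not solve the problem. We allow untied attention for all $k$-tuples, together with arbitrary equivariant computation inside each observation. Almost the whole of a faithful causal graph can still be invisible to the network.

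Both obstacles arise because untied attention sees the rest of an observation only up to a relabelling of the variables. We therefore propose Tied-Attention Causal Learning (TACL), in which all variables share one attention matrix. Two observations can then be compared coordinate by coordinate, and each observation can run its own conditional independence test. To our knowledge, this is the first consistency theorem for a causal discovery network whose size is independent of both the sample size and the number of variables.

## 2 Background and Related Work

Let $P$ be the law of real variables $X_1,\dots,X_d$. We say that $P$ is *faithful to* a DAG $G$ if its conditional independences are exactly the d-separations of $G$, so the term includes the Markov property. The table $D$ has $n$ i.i.d. rows, and $x_{il}$ is the value of variable $i$ in row $l$.

An *unshielded triple* is a path $i-h-j$ with $i,j$ non-adjacent. It is a *v-structure* if $i\to h\leftarrow j$. The skeleton and the v-structures determine the Markov equivalence class (Verma and Pearl, 1990). We use two facts about faithful distributions (Spirtes et al., 2000).

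- **(F1)** Nodes $i,j$ are non-adjacent if and only if $X_i\perp X_j\mid X_C$ for some $C\subseteq[d]\setminus\{i,j\}$.
- **(F2)** For an unshielded triple $i-h-j$, every such $C$ omits $h$ if the triple is a v-structure, and contains $h$ otherwise.

A predictor outputs a skeleton matrix $(S_{ij})$ and a v-tensor $(V_{hij})$, with distinct indices and entries in $[0,1]$. A sequence of predictors is *consistent at $P$* if these entries converge in probability to the true 0/1 labels as $n\to\infty$.

### 2.1 Related Work

The closest work is Zhang et al. (2025), whose consistency theorems assume universal approximation. Montagna et al. (2024) study how identifiability constrains SCL. Roy and Karmakar (2026) construct a transformer that executes a continuous DAG solver. It receives the covariance matrix and node identifiers, and its size grows with $d$. Nagler (2023) shows that prior-data fitted networks need localization for their bias to vanish.

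Limits caused by symmetry are familiar from graph learning. Node embeddings cannot separate links whose endpoints are automorphic (Srinivasan and Ribeiro, 2020), and our four-node example adapts this observation. Biloš et al. (2026) relate the need for symmetry breaking in tabular models to columns with equal marginals. Our higher-order constructions borrow the hidden parity of Cai et al. (1992), the alternating-group argument of Maron et al. (2019), and the classical one-time pad with a secret-shared key. See also *The Cost of Symmetry* (2026) for an approach through symmetric circuits. Unlike Weisfeiler–Leman bounds, ours allow arbitrary equivariant computation within a row, and our examples must be faithful Bayesian networks.

Tied attention is due to Rao et al. (2021), and CauScale (Peng et al., 2026) uses it in causal discovery to save memory. We also use the known views of attention as kernel regression (Tsai et al., 2019) and as a map on probability measures (Furuya et al., 2025).

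## 3 Limitations of Untied Attention

### 3.1 Networks of Order $k$

A permutation $\pi$ of the variables acts on tensors by $(\pi F)[\pi I]=F[I]$. Each cell may receive an independent noise input $\xi_{il}$, such as a dropout mask. Its law $\nu$ is the product of a fixed law with finite support and the uniform law on $[0,1]^r$, for some $r\ge0$.

**Definition 3.1 (Order-$k$ network).** Let $k\ge1$. The state $F_l$ of row $l$ is a finite list of tensors, of any orders, indexed by variables. Initially $F_l[i]=(x_{il},\xi_{il})$. There are three kinds of layer.

1. A *row layer* replaces every $F_l$ by $\varphi(F_l)$, where $\varphi$ is any bounded, Lipschitz, permutation-equivariant map.
2. An *attention layer* appends, for each $I\in[d]^k$, the vector
$$\sum_{l'}w^I_{ll'}F_{l'}[I],\qquad w^I_{ll'}\propto\exp\big(F_l[I]^\top WF_{l'}[I]\big).$$
Here $F_l[I]$ collects the entries at $I$ of the order-$k$ tensors, and the weights sum to one over $l'$.
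3. A *max layer* appends the entrywise maximum $\max_{l'}F_{l'}$.

The output is $\max_l F_l$ after the last layer.

Row layers include MLPs, layer normalization, attention over variables and prediction heads. Mean pooling is attention with $W=0$. Shorter tuples can be stored on diagonals, so order $k$ contains all lower orders.

On bounded data, AVICI, Arrow and SiCL have **order one**. In particular, the pairwise encoder of SiCL acts within a row and is followed by max pooling.

Suppose that a network has $L$ layers. Let $\Lambda\ge2$ bound the inputs, the entries and sup-norm Lipschitz constants of all maps $\varphi$, and all sums $\sum_{a,b}|W_{ab}|$. We call $\Lambda^L$ its *gain*. A sequence $(\Phi_n)$ of networks is *stable* if the gain of $\Phi_n$ is $n^{o(1)}$. Every fixed trained network gives a stable sequence. So does any sequence of bounded depth with polylogarithmic $\Lambda$, at any width.

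Let $P$ be positive on a finite set $\mathcal X=\prod_i\mathcal X_i$. The *population output* $\Phi(P)$ is obtained by replacing sums over rows by integrals against $P\otimes\nu^d$, and maxima over rows by maxima over its support.

**Proposition 3.1.** *There is $\kappa>0$ such that, with probability tending to one, every network $\Phi$ satisfies*
$$\|\Phi(D)-\Phi(P)\|_\infty\le \mathrm{gain}(\Phi)^5\,n^{-\kappa}.$$

The event is the same for all networks, so the bound applies however they are trained. The proof is in Appendix A2.

### 3.2 Exact Expressive Power

Let $\Gamma$ be a group of permutations of the variables that preserves their alphabets. Write $P^\Gamma$ for the average of $P$ over $\Gamma$, and $\Gamma_I$ for the subgroup that fixes every entry of $I$. We call $P$ *$k$-balanced under $\Gamma$* if
$$P^{\Gamma_I}=P^\Gamma\qquad\text{for all }I\in[d]^k.$$

**Theorem 3.1.** *Let $P,P'$ be positive on $\mathcal X$. The following are equivalent.*

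1. *$\Phi(P)=\Phi(P')$ for every order-$k$ network $\Phi$.*
2. *For some $\Gamma$, both distributions are $k$-balanced under $\Gamma$ and $P^\Gamma=P'^{\,\Gamma}$.*

*Moreover, if $P$ is $k$-balanced under $\Gamma$, then $\Phi(P)=\Phi(P^\Gamma)$ and this output is $\Gamma$-invariant.*

The proof is in Appendix A3.

**Corollary 3.1.** *For $0<\rho<1$, let $P(x)=2^{-4}\prod_{i=1}^3(1+\rho x_ix_{i+1})$ on $\{\pm1\}^4$. This law is faithful to the four-node chain. Every stable sequence of order one satisfies $S_{12}-S_{13}\to0$ in probability, and is therefore inconsistent at $P$.*

*Proof.* The law is Markov to the chain. Suppose that no conditioned variable lies between $i$ and $j$. Up to positive row and column scalings, their conditional table is then a power of the transition matrix. Its determinant is positive, so they are dependent. This proves faithfulness.

Let $\Gamma$ be generated by the transpositions $(1\,4)$ and $(2\,3)$. The law is invariant under the reversal $\gamma=(1\,4)(2\,3)$, and $\Gamma=\Gamma_i\cup\Gamma_i\gamma$ for every $i$. Hence $P$ is 1-balanced. Apply Theorem 3.1 and Proposition 3.1. ∎

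### 3.3 Hidden Causal Structures

Our main negative result shows that the failure can be almost total, at every order. Given a DAG $H$ on a set $U$ and further nodes $K$, let $G_H$ consist of $H$, a complete DAG on $K$, and all edges from $K$ to $U$.

**Theorem 3.2 (Every graph can be hidden).** *Let $k\ge1$ and $|U|=N\ge2$. There are a set $K$ of $O(kN/\log N)$ finite-valued variables and, for every DAG $H$ on $U$, a positive distribution $P_H$ faithful to $G_H$, with the following property. For every order-$k$ network, $\Phi(P_H)$ does not depend on $H$ and gives all pairs in $U$ the same score.*

*The variables in $U$ are binary. With $|K|=2(k+1)N$, all variables can be taken binary.*

Consider the simulator that fixes an order on $U$ and includes each forward edge of $H$ with probability $1/2$. By Proposition 3.1, every stable order-$k$ sequence has expected absolute error tending to $1/2$ on each pair in $U$. These pairs form a fraction $1-O(k/\log N)$ of all pairs. On them, even a network trained on this very simulator is asymptotically no better than a coin, although the labels are identifiable.

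For sparse graphs, a high enough order does suffice. Let $k^*(q)$ be the least $k$ such that, for every finite $\mathcal X$, some stable order-$k$ sequence is consistent at all positive distributions faithful to a DAG of in-degree at most $q$.

**Theorem 3.3.** *For every $q\ge3$,*
$$q-1\le k^*(q)\le q+1.$$
*The lower bound already holds with $q+1$ variables.*

Without a sparsity assumption, an untied network thus needs order at least $d-2$. Theorems 3.2 and 3.3 are proved in Appendix A4.

**Remark.** The counterexamples also exist for continuous data. Add independent $\mathrm{Unif}[0,1/2]$ noise to each integer-valued variable. The original value is recoverable, so the conditional independences do not change. A network on the new data is a network on the old data with one more noise coordinate and one more row layer.

## 4 The TACL Method

### 4.1 Overall Workflow

A *tied* attention layer uses one set of weights for all variables:
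$$w_{ll'}\propto\exp\Big(\sum_{j=1}^dF_l[j]^\top WF_{l'}[j]\Big).$$
This is the only departure from Definition 3.1 with $k=1$.

The cell noise assigns each row a random conditional independence question. The first layer evaluates that question at the row's own values. The second layer averages over the rows that drew the same question. Max pooling then searches for a separating set. In effect, the rows execute the SGS algorithm (Spirtes et al., 2000) in parallel.

Throughout, $n\ge3$, $\beta=\log n$, $\tau=1/\log\log n$, and $\psi(z)=1/(1+e^{-z})$.

### 4.2 Feature Extraction

**Input processing.** Cell $(i,l)$ draws a threshold $t_{il}\sim\mathrm{Unif}[0,1]$ and one of three roles, uniformly and independently. The roles partition the variables of row $l$ into sets $A_l,B_l,C_l$. For each $i\in A_l$, the row asks whether $X_i\perp X_{B_l}\mid X_{C_l}$.

**Regression layer.** For $M\subseteq[d]$, define
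$$\hat m_{i,M}(l)=\sum_{l'}w_{ll'}\,\psi(x_{il'}-t_{il'}),$$
$$w_{ll'}\propto\exp\Big(-\beta\sum_{j\in M}(x_{jl}-x_{jl'})^2-\beta\sum_{j=1}^d(t_{jl}-t_{jl'})^2\Big).$$
Two heads compute this quantity, with $M=C_l$ and $M=B_l\cup C_l$.

Each head is a tied attention layer. With $u=\mathbf 1[j\in M]$, take the cell query $\beta(ux,u,t,1)$ and the cell key $(2x,-x^2,2t,-t^2)$. The omitted terms depend only on $l$ and cancel in the softmax. Each cell then forms
$$\Delta_{il}=\big|\hat m_{i,B_l\cup C_l}(l)-\hat m_{i,C_l}(l)\big|.$$

**Averaging layer.** The logit between two rows is $\beta$ times the number of variables that have the same role in both. This is tied attention with one-hot roles as queries and keys. Let $T_{il}$ be the resulting average of the values $\Delta_{il'}$, and put
$$a_{il}=\min\big\{\mathbf 1[i\in A_l],\ \max(0,\,2-T_{il}/\tau)\big\}.$$

### 4.3 Learning Targets

The targets are those of SiCL:
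$$S_{ij}=1-\max_l\min\{a_{il},\mathbf 1[j\in B_l]\},$$
$$V_{hij}=\min\Big\{S_{ih},\ S_{jh},\ \max_l\min\{a_{il},\mathbf 1[j\in B_l],\mathbf 1[h\notin C_l]\}\Big\}.$$

The encoder has constant width, and no parameter depends on $d$. Its cellwise maps use only affine maps, products, $\psi$ and ReLU. On bounded data its gain is polylogarithmic in $n$.

**Definition 4.1.** A law $P$ is *regular* if it satisfies the following conditions.

- Each variable is finite-valued or continuous, and $P$ has a density $p$ with respect to the corresponding product of counting and Lebesgue measures.
- For some $\alpha\in(0,1]$, we have $\|p(\cdot+z)-p\|_1=O(|z|^\alpha)$ for shifts $z$ of the continuous coordinates.
- $\mathbb E\log(1+|X|)<\infty$.

Every law on a finite set is regular, and so are the laws in the remark above. Additive noise models with Lipschitz mechanisms and Gaussian noise are also regular. Indeed, a shift by $z$ moves each conditional law by $O(|z|)$ in total variation, and these errors add along the factorization. This covers the linear, random Fourier feature and probability table simulators of Zhang et al. (2025).

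**Theorem 4.1 (One network for all graphs).** *For every $d$, every DAG $G$ on $d$ nodes and every regular $P$ faithful to $G$, the output $(S,V)$ of TACL equals the skeleton matrix and v-tensor of $G$ with probability tending to one.*

The proof is in Appendix A1. In particular, TACL recovers every graph hidden in Theorem 3.2. The untied networks of that theorem may use the same noise, the same scalars $\beta$ and $\tau$, and any width. The separation is therefore due to tying.

## 5 Conclusion

Identifiable targets do not by themselves give a consistent causal learner. With untied equivariant attention, the tensor order must grow with the in-degree, and at any fixed order almost the whole graph can be invisible. With tied attention, two layers of node features suffice for all graphs.

The negative results are worst-case statements. The hard distributions are exactly balanced, which generic parameters are not. The results do not cover networks that break symmetry by node identifiers, as in Ke et al. (2023), or whose gain grows polynomially in $n$.

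The positive result is asymptotic, and its weights are specified rather than learned. Its proof requires all $3^d$ role patterns to occur, and it gives no practical sample size. It remains open whether gradient training finds this mechanism, how efficient it can be made on sparse graphs, and which of the three possible values $k^*(q)$ takes.

## References

- Biloš, M., Wilson, J. T., Schneider, A., Nevmyvaka, Y. (2026). A mechanistic study of tabular foundation models. arXiv:2605.21288.
- Cai, J.-Y., Fürer, M., Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*.
- Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR*.
- Furuya, T., de Hoop, M. V., Peyré, G. (2025). Transformers are universal in-context learners. *ICLR*.
- Ke, N. R., et al. (2023). Learning to induce causal structure. *ICLR*.
- Lorch, L., et al. (2022). Amortized inference for causal structure learning. *NeurIPS*.
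- Maron, H., Fetaya, E., Segol, N., Lipman, Y. (2019). On the universality of invariant networks. *ICML*.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Montagna, F., Cairney-Leeming, M., Sridhar, D., Locatello, F. (2024). Demystifying amortized causal discovery with transformers. arXiv:2405.16924.
- Nagler, T. (2023). Statistical foundations of prior-data fitted networks. *ICML*.
- Peng, B., Chen, S., Tian, J., Qiao, Y., Lu, C. (2026). CauScale: Neural causal discovery at scale. arXiv:2602.08629.
- Rao, R., et al. (2021). MSA Transformer. *ICML*.
- Roy, A., Karmakar, S. (2026). Executing causal structure learning with linear-attention transformers. arXiv:2610.10395.
- Spirtes, P., Glymour, C., Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Srinivasan, B., Ribeiro, B. (2020). On the equivalence between positional node embeddings and structural graph representations. *ICLR*.
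- *The Cost of Symmetry: Universality and Hardness for Permutation-Invariant Neural Networks* (2026). arXiv:2612.30403.
- Thompson, R., Zhao, H., Steinberg, D. M., Bonilla, E. V. (2026). Arrow: A foundation model for causal discovery. arXiv:2605.07204.
- Tsai, Y.-H. H., et al. (2019). Transformer dissection. *EMNLP*.
- Verma, T., Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.
- Zhang, J., Ding, R., Fu, Q., Huang, B., Deng, Z., Hua, Y., Guan, H., Han, S., Zhang, D. (2025). Learning identifiable structures helps avoid bias in DNN-based supervised causal learning. *AISTATS*. arXiv:2502.10883.

## A1 Theoretical Guarantee

This section proves Theorem 4.1. Constants may depend on $P$ and $d$.

### A1.1 A Measure of Conditional Dependence

Let $t$ be uniform on $[0,1]^d$ and independent of $X$. For $i\notin M$, put
$$m_{i,M}=\mathbb E[\psi(X_i-t_i)\mid X_M,t],$$
and write $m_{i,M}(l)$ for its value at row $l$. For disjoint $\{i\},B,C$, put
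$$\theta(i,B,C)=\mathbb E\,|m_{i,B\cup C}-m_{i,C}|.$$

**Lemma A1.1.** *$\theta(i,B,C)=0$ if and only if $X_i\perp X_B\mid X_C$.*

*Proof.* Let $\lambda$ and $\lambda'$ be the conditional laws of $X_i$ given $X_{B\cup C}$ and given $X_C$. Conditional independence means that $\lambda=\lambda'$ almost surely, which gives $\theta=0$.

Conversely, let $\theta=0$. Almost surely,
$$\int\psi(y-s)\,d\lambda(y)=\int\psi(y-s)\,d\lambda'(y)$$
for almost every $s\in[0,1]$. The function $\psi$ is bounded and holomorphic on $|\mathrm{Im}\,z|<\pi/2$. Both sides are therefore analytic in $s$, and they agree on $\mathbb R$. They are the survival functions of $\lambda$ and $\lambda'$ convolved with the logistic law. The logistic characteristic function has no zeros, so $\lambda=\lambda'$. ∎

### A1.2 The Regression Layer

**Lemma A1.2.** *For fixed $M$ and $i\notin M$,*
$$\mathbb E\,|\hat m_{i,M}(l)-m_{i,M}(l)|=O\big((\log n)^{-\alpha/2}\big).$$

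*Proof.* By exchangeability, take $l=1$. Let $Z=(X_M,t)$ have dimension $d'$ and density $f$. Write $m=m_{i,M}$ and $g=mf$.

*Bias.* The functions $f$ and $g$ are marginals of $p(x)\mathbf 1_{[0,1]^d}(t)$ and $\psi(x_i-t_i)p(x)\mathbf 1_{[0,1]^d}(t)$. Since $\psi$ is bounded and Lipschitz, both satisfy the shift condition of Definition 4.1.

Let $f_\beta,g_\beta$ be their convolutions with $e^{-\beta|z|^2}$, normalized to be a probability density in the continuous coordinates. Terms that change a finite coordinate have total mass $O(e^{-c\beta})$. The shift condition thus gives
$$\|f_\beta-f\|_1+\|g_\beta-g\|_1=O(\beta^{-\alpha/2}).$$
Put $m_\beta=g_\beta/f_\beta\in[0,1]$. The identity $f(m_\beta-m)=m_\beta(f-f_\beta)+(g_\beta-g)$ yields
$$\mathbb E|m_\beta(Z)-m(Z)|=O(\beta^{-\alpha/2}).$$

*Fluctuation.* Condition on $Z_1=z$. Put $w_l=e^{-\beta|z-Z_l|^2}\le1$ and $\bar w(z)=\mathbb Ew_2$. Then
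$$\hat m_{i,M}(1)-m_\beta(z)=\frac{\sum_l w_l\,(\psi(x_{il}-t_{il})-m_\beta(z))}{\sum_l w_l}.$$
The numerator terms with $l\ge2$ are independent and centred, with variance at most $\bar w$. The numerator therefore has mean absolute value at most $1+\sqrt{n\bar w}$. By Chebyshev's inequality, the denominator is at least $(n-1)\bar w/2$, except with probability at most $4/((n-1)\bar w)$. The ratio always lies in $[-1,1]$. Hence its mean absolute value is $O(n^{-1/4})$ whenever $\bar w(z)\ge n^{-1/2}$.

It remains to bound the probability that $\bar w(Z)$ is smaller. Cover $[-R,R]^{d'}$ by cubes of side $\beta^{-1/2}$. The value $\bar w(z)$ is at least $e^{-d'}$ times the probability of the cube containing $z$. Thus
$$\Pr[\bar w(Z)<n^{-1/2}]\le\Pr[\|Z\|_\infty>R]+e^{d'}(2R\sqrt\beta+1)^{d'}n^{-1/2}.$$
With $R=n^{1/(4d')}$, the logarithmic moment makes this $O(1/\log n)$. Adding the three errors proves the lemma. ∎

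### A1.3 Skeleton and Orientation Learning

*Proof of Theorem 4.1.* With probability tending to one, each of the $3^d$ role patterns occurs in at least $3^{-d}n/2$ rows. Work on this event, and fix a pattern $(A,B,C)$ and a variable $i\in A$.

Consider the averaging layer at a row with this pattern. Rows with the same pattern have equal weight. Every other row has at most $e^{-\beta}=1/n$ times that weight. Since $\Delta\in[0,1]$, the value $T_{il}$ is within $O(1/n)$ of the plain average of $\Delta_{il'}$ over the rows with this pattern.

Replace each $\hat m$ by $m$ in that average. The change is at most
$$\frac{2\cdot3^d}{n}\sum_{l'=1}^n\ \sum_{M\in\{C,\,B\cup C\}}2\,|\hat m_{i,M}(l')-m_{i,M}(l')|,$$
which is $O_P((\log n)^{-\alpha/2})$ by Lemma A1.2. The roles are independent of the data and the thresholds, so the new average is $\theta(i,B,C)+O_P(n^{-1/2})$. There are finitely many patterns, and therefore
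$$\max_{l,\ i\in A_l}|T_{il}-\theta(i,B_l,C_l)|=o_P(\tau).$$

The nonzero values of $\theta$ are bounded away from zero, while $\tau\to0$. By Lemma A1.1, with probability tending to one,
$$a_{il}=\mathbf 1\big[i\in A_l\text{ and }X_i\perp X_{B_l}\mid X_{C_l}\big]\qquad\text{for all }i,l.$$

Fix $i\ne j$. If $a_{il}=1$ and $j\in B_l$, then $C_l$ separates $i$ from $j$. Conversely, every separating set occurs as $C_l$ in a row with $B_l=\{j\}$, and in that row $a_{il}=1$. So the sets $C_l$ of the rows with $a_{il}=1$ and $j\in B_l$ are exactly the separating sets. Now (F1) shows that $S$ is correct, and (F2) shows that $V$ is correct. ∎

## A2 Proof of Proposition 3.1

Let $\Omega$ be the support of $P\otimes\nu^d$. Population states are functions $F(\omega)$ on $\Omega$. Put $\kappa=1/(4rd+4)$ and $\varepsilon=n^{-\kappa}$.

Partition $\Omega$ into boxes by fixing all finite coordinates and cutting each continuous coordinate into $\lceil1/\varepsilon\rceil$ equal intervals. There are $O(n^{1/4})$ boxes, each of probability at least $cn^{-1/4}$. Since $n^{3/4}\varepsilon^2\ge n^{1/4}$, Chernoff's bound shows that, with probability tending to one, every empirical box frequency is within a factor $e^{\pm\varepsilon}$ of its probability. This event does not involve the network, and we work on it.

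At a given layer, let $E\ge\varepsilon$ bound $\|F_l-F(\omega)\|_\infty$ for all rows $l$ and all $\omega$ in the box of row $l$. Initially $E=\varepsilon$ is valid. All state entries are bounded by $\Lambda$. A row layer multiplies $E$ by at most $\Lambda$. A max layer and the final maximum preserve $E$, because every box is occupied.

For an attention layer, consider pairs $(l',\omega')$ drawn as follows. Choose a box, then a uniform row in it, and independently a point from the conditional population law on it. If the box is chosen by its empirical frequency, $l'$ is uniform. If it is chosen by its probability, $\omega'$ has law $P\otimes\nu^d$.

The empirical and population attention outputs are thus weighted averages over the same pairs. Their values differ by at most $E$. Their unnormalized log-weights differ by a function $\delta$ with $\|\delta\|_\infty\le2\Lambda^2E+\varepsilon$.

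Interpolate linearly between the two log-weights. The derivative of the average of a function $v$ is $\mathrm{Cov}(v,\delta)$, whose absolute value is at most $\|v\|_\infty\|\delta\|_\infty$. The outputs therefore differ by at most
$$E+\Lambda(2\Lambda^2E+\varepsilon)\le\Lambda^5E.$$
Induction over the layers gives the bound $\Lambda^{5L}\varepsilon$. ∎

## A3 Proof of Theorem 3.1

**Balanced distributions are indistinguishable.** Let $P$ be $k$-balanced under $\Gamma$. We show by induction that the population state is the same function on $\Omega$ under $P$ and under $P^\Gamma$, and that $F(\gamma\omega)=\gamma F(\omega)$ for all $\gamma\in\Gamma$.

This holds initially and is preserved by row layers. It is preserved by max layers because both laws have the same $\Gamma$-invariant support.

In an attention layer, the output at $I$ depends only on the query and on the law of $F(\omega')[I]$. By induction, $\omega'\mapsto F(\omega')[I]$ is $\Gamma_I$-invariant. Since $\nu^d$ is permutation invariant, the law of this function under $P\otimes\nu^d$ equals its law under
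$$P^{\Gamma_I}\otimes\nu^d=P^\Gamma\otimes\nu^d.$$
So the new states agree. They are $\Gamma$-equivariant because the last measure is $\Gamma$-invariant.

It follows that $\Phi(P)=\Phi(P^\Gamma)$ and that this output is $\Gamma$-invariant. In particular, statement 2 implies statement 1.

**Indistinguishable distributions are balanced.** Assume statement 1. Let $\Gamma$ be the group of permutations that fix $\Phi(P)$ for every order-$k$ network $\Phi$. The one-variable marginals are network outputs, so $\Gamma$ preserves the alphabets.

Since there are finitely many permutations, finitely many networks already determine $\Gamma$. Run them one after another, carrying along the inputs and the earlier outputs. This gives one network whose output $T$ is the same under $P$ and $P'$ and has stabilizer exactly $\Gamma$.

Fix $I\in[d]^k$ and a $\Gamma_I$-invariant function $f$ on $\mathcal X$. On the finite set of pairs $(\pi T,\pi x)$, where $\pi$ is any permutation and $x\in\mathcal X$, define an order-$k$ tensor by
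$$\varphi(\pi T,\pi x)[\pi I]=f(x).$$
Set all entries that this rule does not specify to zero. The rule is well defined, because two representations of the same argument and index differ by an element of $\Gamma_I$. It is also equivariant. Take any bounded Lipschitz extension and symmetrize it over all permutations. The result is a valid row layer with the same values on the finite set.

Apply this layer and then mean pooling. For $\gamma\in\Gamma$, the resulting network outputs $\mathbb E_Pf(\gamma^{-1}X)$ at index $\gamma I$. By the definition of $\Gamma$, this value does not depend on $\gamma$. By statement 1, it is the same under $P'$. Averaging over $\gamma$ gives
$$\mathbb E_Pf=\mathbb E_{P^\Gamma}f=\mathbb E_{P'}f.$$
This holds for every $\Gamma_I$-invariant $f$, so $P^{\Gamma_I}=P^\Gamma=P'^{\,\Gamma_I}$. Averaging over $\Gamma$ once more gives $P'^{\,\Gamma}=P^\Gamma$. ∎

## A4 Proofs of Theorems 3.2 and 3.3

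### A4.1 Making a Balanced Distribution Faithful

Balance imposes exact cancellations, so the usual genericity theorem for faithfulness does not apply. The next lemma restores faithfulness without disturbing balance. Its last step follows the polynomial argument of Meek (1995).

Let the variables in $K$ share a finite alphabet $\mathcal A$ containing $0$ and $1$, and let those in $U$ take values $\pm1$. We call a value $y\in\mathcal A^K$ a *key*. Let $\mathcal E$ consist of the zero key and the unit vectors $e_c$, for $c\in K$.

**Lemma A4.1.** *Let $O\subseteq\mathcal A^K\setminus\mathcal E$, and let $\mathcal R$ be a finite family of laws with support $O\times\{\pm1\}^U$. There are $\eta\in(0,1)$ and a law $P^{\rm bg}$ with support $(\mathcal A^K\setminus O)\times\{\pm1\}^U$ such that:*

1. *$P^{\rm bg}$ is invariant under permutations of $U$, and under permutations of $K$ that preserve $O$.*
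2. *Under $P^{\rm bg}$, the variables in $U$ are independent given the key.*
3. *For every $R\in\mathcal R$, the positive law $(1-\eta)R+\eta P^{\rm bg}$ satisfies $X_i\perp X_j\mid X_C$ only if $i,j\in U$ and $K\subseteq C$.*

*Proof.* For $s\in[0,1)$, define $P_s^{\rm bg}$ as follows. Draw the key from
$$(1-s)\,\mathrm{Unif}(\mathcal E)+s\,\mathrm{Unif}(\mathcal A^K\setminus O).$$
Given the key, draw the variables in $U$ independently. Each equals $+1$ with probability $s/2$ if the key is zero, and with probability $1/2$ otherwise. For $s>0$, the support is as stated and properties 1 and 2 hold.

Take a triple $(i,j,C)$ that is not of the type allowed in property 3. Under $P_0^{\rm bg}$, condition on the variables in $C\cap K$ being $0$ and those in $C\cap U$ being $-1$. The zero key, and every $e_c$ with $c\notin C$, keep positive probability. There are three cases.

- If $i,j\in K$, the events $X_i=1$ and $X_j=1$ are each possible but cannot occur together.
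- If $i\in K$ and $j\in U$, the probability of $X_j=+1$ is $1/2$ given $X_i=1$, and is less than $1/2$ given $X_i=0$.
- If $i,j\in U$ and $K\not\subseteq C$, the two variables are conditionally i.i.d. with a success probability that takes both values $0$ and $1/2$. Their covariance is positive.

In each case independence fails. So for some values $a,b,c$ of $X_i,X_j,X_C$, the expression
$$\Pr(a,b,c)\Pr(c)-\Pr(a,c)\Pr(b,c),$$
computed under $(1-\eta)R+\eta P_s^{\rm bg}$, is a polynomial in $(\eta,s)$ that does not vanish at $(1,0)$. There are finitely many triples and laws $R$. Almost every $(\eta,s)\in(0,1)^2$ avoids the zeros of all these polynomials. ∎

### A4.2 Proof of Theorem 3.2

For each $H$, choose a positive law $Q_H$ on $\{\pm1\}^U$ that is faithful to $H$. Such a law exists because almost all binary probability tables for $H$ are faithful (Meek, 1995).

**The key.** Let $K$ consist of $k+1$ blocks $K_0,\dots,K_k$, each of $m$ variables. Choose a set $O_0\subseteq\mathcal A^m$ that is a single orbit under coordinate permutations and has at least $2^N$ elements. There are two choices.

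- Take $\mathcal A=\{0,\dots,m-1\}$ and let $O_0$ be the set of its orderings. The least $m$ with $m!\ge2^N$ is $O(N/\log N)$.
- Take $\mathcal A=\{0,1\}$ and $m=2N$, and let $O_0$ be the set of strings with $N$ ones.

Put $O=O_0^{k+1}$. Every block of a key in $O$ has a nonzero entry, and there are at least two blocks. Hence $O$ is disjoint from $\mathcal E$.

Label elements of $O_0$ by vectors in $\{\pm1\}^U$, using each label exactly $\lfloor|O_0|/2^N\rfloor$ times. Leave the remaining elements unlabelled. If every block of $y\in O$ is labelled, let $\sigma(y)$ be the coordinatewise product of the $k+1$ labels.

**The distribution.** Define $R_H$ by drawing $y$ uniformly from $O$. If $\sigma(y)$ is defined, draw $Y\sim Q_H$ independently and let $X_U$ be the coordinatewise product of $\sigma(y)$ and $Y$. Otherwise draw $X_U$ uniformly. Apply Lemma A4.1 to the family of all $R_H$, and put
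$$P_H=(1-\eta)R_H+\eta P^{\rm bg}.$$

**Faithfulness.** Given any key, the law of $X_U$ is either a product law or $Q_H$ with some signs flipped. Both factorize along $H$, so $P_H$ is Markov to $G_H$.

Suppose that $X_i\perp X_j\mid X_C$. By the lemma, $i,j\in U$ and $K\subseteq C$. Conditioning on a key for which $\sigma$ is defined gives $Y_i\perp Y_j\mid Y_{C\setminus K}$ under $Q_H$. Thus $C\setminus K$ d-separates $i$ and $j$ in $H$.

Nodes of $U$ have the same descendants in $H$ and $G_H$, so $C$ blocks every path that stays in $U$. On any other path from $i$, the first node in $K$ is a non-collider, and it lies in $C$. Hence $C$ d-separates $i$ and $j$ in $G_H$. Independence of two sets implies independence of all pairs drawn from them, and d-separation of all those pairs implies d-separation of the sets. So $P_H$ is faithful.

**Balance.** Let $\Gamma=\prod_{b=0}^k\mathrm{Sym}(K_b)$. Any $k$-tuple $I$ misses some block $K_b$, so $\mathrm{Sym}(K_b)\subseteq\Gamma_I$. Averaging over this subgroup makes the value of that block uniform on $O_0$. Whenever $\sigma$ is defined, it then takes every value equally often. For every $u\in\{\pm1\}^U$,
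$$2^{-N}\sum_{\sigma}Q_H(\sigma u)=2^{-N}.$$
Consequently $R_H^{\Gamma_I}$ is the uniform law on $O\times\{\pm1\}^U$, for every $H$ and $I$.

All the $P_H$ are therefore $k$-balanced under $\Gamma$ and have the same average $\bar P$. Theorem 3.1 gives $\Phi(P_H)=\Phi(\bar P)$. The law $\bar P$ is invariant, and hence balanced, under $\mathrm{Sym}(U)$. The same theorem then shows that all pairs in $U$ receive the same score. ∎

### A4.3 Proof of Theorem 3.3

**Lower bound.** Let $k=q-2$, $|K|=k+1$ and $U=\{a,b\}$. Take $\mathcal A=\{0,\dots,k+2\}$, and let $O$ be the set of orderings of $\{2,\dots,k+2\}$. Write $\mathrm{sgn}(y)$ for the sign of an ordering. Let $R_0$ be uniform on $O\times\{\pm1\}^2$, and put
$$R_1(y,u)=R_0(y,u)\Big(1+\tfrac14\,\mathrm{sgn}(y)(u_a-u_b)\Big).$$
Let $P_0,P_1$ be the mixtures given by Lemma A4.1.

The only conditional independence that either law can have is $X_a\perp X_b\mid X_K$. It holds under $P_0$. It fails under $P_1$, where the conditional covariance is $1/16$ at every key in $O$. So $P_1$ is faithful to a complete DAG on $q+1$ nodes with $a,b$ last, and $P_0$ is faithful to the same DAG without the edge between $a$ and $b$. Both graphs have in-degree at most $q$.

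Let $\Gamma=\mathrm{Sym}(K)\times\mathrm{Sym}(U)$, which fixes $P_0$. If a $k$-tuple $I$ avoids $U$, then $\Gamma_I$ contains the swap of $a$ and $b$. Otherwise $I$ misses two nodes of $K$, and $\Gamma_I$ contains their swap. Either swap negates $P_1-P_0$, so $P_1^{\Gamma_I}=P_0$.

By Theorem 3.1 and Proposition 3.1, no stable sequence of order at most $q-2$ is consistent at both laws.

**Upper bound.** We implement a standard score-based argument (Chickering, 2002), with $\beta$ and $\tau$ as in Section 4. A row layer followed by mean pooling at order $q+1$ computes the empirical marginals of all tuples of at most $q+1$ variables.

Estimate entropies from these marginals using $-u\log(u+1/\beta)$ in place of $-u\log u$. On $[0,1]$, this function is $O(\log\beta)$-Lipschitz, and it differs from $-u\log u$ by at most $1/\beta$. The entropy errors are therefore $o_P(\tau)$. For each DAG $G'$ of in-degree at most $q$, put
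$$s(G')=\sum_v\widehat{\mathrm H}\big(X_v\mid X_{\mathrm{pa}_{G'}(v)}\big)+\tau\cdot\#\mathrm{edges}(G').$$
Output the average of the label tensors of these DAGs, with weights proportional to $e^{-\beta s(G')}$. This is an equivariant row layer with a polylogarithmic Lipschitz constant, so the sequence is stable.

Let $P$ be faithful to $G$, of in-degree at most $q$. The population entropy sum for $G'$ equals
$$\mathrm H(X)+\mathrm{KL}\Big(P\,\Big\|\,\prod_vP(x_v\mid x_{\mathrm{pa}_{G'}(v)})\Big).$$
It is minimal exactly when $P$ is Markov to $G'$. In that case every d-separation of $G'$ holds in $G$, so the skeleton of $G'$ contains that of $G$. If the skeletons coincide, a set that separates the ends of an unshielded triple in $G'$ also does so in $G$. The v-structures then coincide as well.

Thus every $G'$ that is not equivalent to $G$ has either a strictly larger entropy sum, or the same sum and more edges. With probability tending to one, all such graphs satisfy $s(G')\ge s(G)+\tau/2$. Since $\beta\tau\to\infty$, their total weight tends to zero, and the output converges to the true labels. ∎
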